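\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\Vac}{Vac}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A sharp ergodicity-breaking transition for hard spheres of odd diameter in Hamming space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider hard spheres of odd diameter $d\simeq\delta n$, $0<\delta<1/2$, in the binary Hamming space of dimension $n\to\infty$. One sphere at a time may move by at most $r$ bits. Let $\varphi\ge1$ be the number of spheres in units of the Gilbert-Varshamov bound. When $r$ and $\varphi$ are at most small constant multiples of $n$, we prove that ergodicity breaks at an explicit density $\varphi_r$. Below $(1-\epsilon)\varphi_r$, a single connected cluster contains all but an exponentially small fraction of the packings. Above $(1+\epsilon)\varphi_r$, almost every sphere of a typical packing can never move, and the entropy of the clusters equals the total entropy to leading order. The threshold is $\delta\ln n/[(1-2\delta)|\ln(1-\delta)|]$ for single bit flips, and is asymptotic to $\ln\binom nr$ when $r\to\infty$. The equilibrium entropy follows the Bethe formula on both sides. Thus the system has a dynamical glass transition inside its liquid phase, without any quenched disorder.
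\end{abstract}

\maketitle

\section{Introduction}\label{S0}
A binary error-correcting code is a packing of hard spheres in Hamming space. The Gilbert-Varshamov (GV) bound on its size can be improved by a factor proportional to the dimension \cite{JV}, but the best possible exponential rate is unknown. Statistical physics relates the difficulty of finding dense packings to glass formation. In the mean-field theory of hard spheres, the configuration space breaks into clusters at a sharp density, while the thermodynamics is still that of a liquid \cite{PZ10,CKPUZ}. The predicted location of this dynamical transition depends on whether the spheres may hop \cite{IZ}.

For the Hamming space, Parisi and Zamponi \cite{PZ06} computed the liquid entropy and conjectured a glass phase. Ramezanpour and Zecchina \cite{RZ} used survey propagation to predict a clustering transition at which frozen spheres appear. Ramezanpour and Moghimi-Araghi \cite{RM} questioned how far such cavity results can be trusted, since every sphere interacts with every other. They wrote exact Belief Propagation (BP) equations on a chain and recovered the Bethe entropy from approximate solutions.

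Clustering and freezing have been proved for random constraint satisfaction problems \cite{AC,Molloy,MR}, where one can average over the instance. There are related results for colorings of sparse graphs \cite{HP} and for spin models on expanders \cite{Placke}. For hard spheres in high dimension, rigorous work has given entropy bounds \cite{JJP} and rapid mixing under insertions and deletions \cite{GJ2}. We know of no earlier proof of a sharp ergodicity-breaking threshold for hard spheres in Hamming space.

Here we prove such a threshold for odd diameters, for every range of moves from one bit to a small fraction of the dimension. The harder half is connectivity below the threshold. Even there, a typical packing may contain many caged spheres and many short loops, and a single permanently stuck group would destroy the giant cluster. We show that all of them can be released by cooperative motion.

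We first define the model and state the theorem. Section \ref{S1} describes the local structure of the liquid. Sections \ref{S2} and \ref{S3} treat the frozen and the connected phase, and Sec. \ref{S4} concludes. Appendices \ref{app1}--\ref{app3} prove the estimates quoted in Sec. \ref{S1}.

\subsection{The problem statement}\label{S01}
Let $Q=\{0,1\}^n$, with Hamming distance $D$, and write
\begin{align}
B_s(x)=\{y\in Q:D(x,y)<s\},\qquad V_s=|B_s(x)|,\qquad v_d=V_d/2^n.
\end{align}
We abbreviate $B(x)=B_d(x)$ and $B(X)=\bigcup_{x\in X}B(x)$. A point $u$ \emph{blocks} the sites of $B(u)$. A \emph{packing} is a set $X\subset Q$ with all pairwise distances at least $d$, and we call its elements spheres. Its \emph{vacant} sites form the set $\Vac(X)=Q\setminus B(X)$. We write $X+x$ and $X-x$ for adding and removing a sphere.

Let $\Omega_N$ be the set of packings of $N$ spheres, with uniform measure $\PP_N$. The number density and the reduced density are
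\begin{align}
\rho=N/2^n,\qquad \varphi=\rho V_d=Nv_d,
\end{align}
so the GV bound corresponds to $\varphi=1$. The entropy of labeled spheres is $S_n(N,d)=\ln(N!\,|\Omega_N|)$. Its loopy BP estimate \cite{RZ,RM} is
\begin{align}
S_n^{LBP}(N,d)=N\ln 2^n+\binom N2\ln(1-v_d).
\end{align}

A \emph{move of range $r$} displaces one sphere by at most $r$ bits so that the result is again a packing. The classes of $\Omega_N$ connected by such moves are the \emph{clusters}. A sphere of $X$ is \emph{frozen} if no sequence of moves starting from $X$ displaces it. We ask at which density the packings cease to form essentially one cluster.

\subsection{Summary of the results}\label{S02}
For $m\ge1$ define
\begin{align}\label{am}
a_m=-\frac{1-2\delta}{\delta}\sum_{j=0}^{m-1}\Big(\frac{1-\delta}{\delta}\Big)^{j}\ln\PP\Big(\mathrm{Bin}(m,\delta)\le\frac{m+j}{2}\Big),
\qquad
\varphi_r=\max_{1\le m\le r}\frac{1}{a_m}\ln\binom nm .
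\end{align}
A sphere with typical numbers of other spheres at each distance can make a given $m$-bit move with probability about $e^{-a_m\varphi}$. The constants $a_m$ are positive and tend to $1$ (Appendix \ref{app3}).

\begin{theorem}\label{main}
For each $\delta\in(0,1/2)$ there are $\kappa,\gamma>0$ with the following property. Let $n\to\infty$ with $d$ odd and $d/n\to\delta$, and let $r=r(n)$ and $N=N(n)$ satisfy
\begin{align}\label{range}
1\le r\le n/2,\qquad \ln\binom nr\le\kappa n,\qquad 1\le\varphi\le2\kappa n.
\end{align}
For every fixed $\epsilon>0$ there is $c_\epsilon>0$ such that:
\begin{enumerate}
\item[(i)] If $\varphi\le(1-\epsilon)\varphi_r$, then for large $n$ one cluster contains a fraction at least $1-e^{-c_\epsilon n}$ of $\Omega_N$.
\item[(ii)] If $\varphi\ge(1+\epsilon)\varphi_r$, then with $\PP_N$-probability $1-o(1)$ all but $Ne^{-c_\epsilon\varphi}$ spheres are frozen, and the cluster of the packing has $|\Omega_N|^{o(1)}$ elements. This remains true if one step may displace up to $e^{\gamma n}$ spheres simultaneously, each by at most $r$ bits.
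\end{enumerate}
\end{theorem}

Let $H$ be the binary entropy in natural units. Under the assumptions of the theorem we have the following picture.
\begin{itemize}
\item For single bit flips the transition occurs at
\begin{align}
N_c\simeq\frac{\delta}{(1-2\delta)|\ln(1-\delta)|}\,\frac{\ln n}{v_d},
\end{align}
only logarithmically above the GV bound.

\item If $r\to\infty$, then $N_c\simeq\ln\binom nr/v_d$. For $r$ proportional to $n$ this is $nH(r/n)/v_d$. Survey propagation predicts $N_c\simeq\ln(2^n)/v_d$ when freezing means that every other site of the space is excluded \cite{RZ}. Our formula has the same form, with $2^n$ replaced by the number of sites within reach.

\item The complexity, defined as the logarithm of the number of clusters needed to cover half of $\Omega_N$, jumps from $0$ to $(1-o(1))\ln|\Omega_N|$.

\item The entropy per sphere agrees with the loopy BP value, up to an exponentially small error, on both sides of the transition (Proposition \ref{liquid}).
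\end{itemize}

\section{Local structure of the liquid}\label{S1}

\subsection{Conventions and geometry}\label{S11}
We assume the hypotheses of Theorem \ref{main}, with $n$ large and $\epsilon\le1/2$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\delta$, and may change from line to line. A subscript $\epsilon$ allows dependence on $\epsilon$ as well. Put
\begin{align}
L=\varphi+\ln\binom nr,\qquad \ell=\lceil C_1L\rceil,
\end{align}
where $C_1=C_1(\delta)\ge2$ is fixed in Sec. \ref{S33}. Then $\ln n\le L\le3\kappa n$ and $r\le 2L\le\ell$. The constant $\kappa$ is chosen last. In particular $\ell/n$ is as small as we need, and factors $e^{O(L)}$ are absorbed by factors $e^{-cn}$.

Two distinct spheres are \emph{neighbors} if their distance is less than $d+15\ell$. Let $\xi=(1-2\delta)/4$ and $R=\ln2-H(\delta)$, so that $v_d=e^{-Rn+o(n)}$. Appendix \ref{app1} proves the following.

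\begin{lemma}\label{geo}
There are constants $\beta>0$ and $\sigma>\delta R/(1-\delta)$ such that:
\begin{enumerate}
\item[(a)] $V_{d+j}\le C^jV_d$ and $V_{d-j}\le e^{-cj}V_d$ for integers $j\ge0$.
\item[(b)] If $y$ is uniform at distance $m\le n/2$ from $x$, and $D(x,u)\ge d-\xi m$, then $\PP(D(y,u)<d+\xi m)\le e^{-cm}$.
\item[(c)] $|B(x)\cap B(y)|\le Ce^{-cD(x,y)}V_d$.
\item[(d)] If $D(x,y)\ge d$, then $|B_{d+15\ell}(x)\cap B_{d+15\ell}(y)|\le e^{-\sigma n}V_d$.
\item[(e)] All eigenvalues of the matrix $A(x,y)=\mathbb I(D(x,y)<d)$ are at least $-e^{-\beta n}V_d$.
\end{enumerate}
\end{lemma}

Only (e) uses that $d$ is odd. Let $k$ be the largest integer with $k\delta<1$. Then $k\ge2$ and $k\ge(1-\delta)/\delta$, so
\begin{align}\label{k}
k\delta<1\qquad\text{and}\qquad k\sigma>R.
\end{align}
The first inequality lets a sphere move away from any $k$ neighbors at once. The second will exclude small groups in which every sphere has more than $k$ neighbors. The proof works for all $\delta$ because one integer satisfies both.

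\subsection{Comparison with the ideal gas}\label{S12}
Let $\Pi$ be the ideal gas, which puts an independent Poisson$(\rho)$ number of points on each site. Appendix \ref{app2} derives the next proposition from Lemma \ref{geo}(e), by the spectral gap method of Refs. \cite{BCDP,KKO,CCCYZ,GJ1,GJ2}.

\begin{proposition}\label{liquid}
There is a constant $\gamma>0$ with $k(\sigma-16\gamma)>R$ such that the following hold with $K=e^{\gamma n}$.
\begin{enumerate}
\item[(a)] $S_n(N,d)=S_n^{LBP}(N,d)+O(Ne^{-cn})$, and $0<|\Omega_{N-1}|\le|\Omega_N|$.
\item[(b)] Let $T$ be a nonempty packing and $Y\subset W\subset\bigcup_{x\in T}B_{d+r}(x)\setminus B(T)$, with $|T|+|Y|\le K$. Then
\begin{align}\label{local}
\PP_N(T\subset X,\ X\cap W=Y)\le2\rho^{|T|}\,\PP(\Pi|_W=Y).
\end{align}
In particular $\PP_N(T\subset X)\le2\rho^{|T|}$ whenever $|T|\le K$.
\item[(c)] Let $U,G\subset Q$, $U\neq\emptyset$ and $0<\eta\le1$, with $|B(x)\cap U|\le\eta|U|$ for all $x\in G$. Then
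\begin{align}
\PP_{N-1}\big(U\subset B(X\cap G)\big)\le8\exp\big(-e^{-\varphi}/(12\sqrt\eta)\big).
\end{align}
\item[(d)] Every $f:\Omega_N\to[0,1]$ satisfies
\begin{align}\label{poincare}
\Var_N f\le\frac{8}{|\Omega_N|}\sum_{Y\in\Omega_{N-1}}\min_{a\in\mathbb R}\sum_{x\in\Vac(Y)}\big(f(Y+x)-a\big)^2+e^{-n}.
\end{align}
\end{enumerate}
\end{proposition}

Call a packing \emph{spread} if
\begin{align}\label{spread}
|X\cap B_s(w)|\le2n^2V_s/V_d\qquad\text{for all } w\in Q,\ s\ge d.
\end{align}
The right side is at least $n^2+3\rho V_s$. By (b), the factorial moment of order $n^2$ of the left side is at most $2(\rho V_s)^{n^2}$. Each inequality therefore fails with probability at most $2\cdot3^{-n^2}$, and
\begin{align}\label{pspread}
\PP_N(X\text{ is not spread})\le e^{-n^2}.
\end{align}
We shall use Eq. (\ref{local}) with $W\ne\emptyset$ only for spread packings and $|T|\le3n^2\sqrt K$. Then $|T|+|X\cap W|\le|T|e^{O(L)}\le K$ holds automatically.

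\subsection{Short loops}\label{S13}
Call a packing \emph{sparse} if each subset $S$ with $2\le|S|\le K$ has at least two members with at most $k$ neighbors in $S$. By removing such members one at a time, we can order any such $S$, starting from any prescribed member, so that each sphere has at most $k$ earlier neighbors.

Call a packing $S$ \emph{dense} if $2\le|S|\le K$, its neighbor graph is connected, and all its members but at most one have more than $k$ neighbors in $S$. A packing is sparse exactly when it contains no dense subset.

\begin{lemma}\label{sparse}
There is $c_0>0$, independent of $\kappa$, such that the expected number of spheres lying in dense subsets of $X\sim\PP_N$ is at most $e^{-c_0n}$.
\end{lemma}

\begin{proof}
Let $S$ be dense, with $m$ members. We list them greedily, in the spirit of Ref. \cite{KW}. Start anywhere. At each step list a sphere with at least two listed neighbors if there is one, and call this a closing step. Otherwise list a sphere with one listed neighbor. Let $b$ be the number of closing steps.

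First, $b\ge k$. Deleting the spheres listed in closing steps leaves a forest with at least two vertices. If $b\le k-1$, all its vertices but at most one have degree at least two, which is impossible.

Second, $m\le5b$. Consider the frontier, the set of unlisted spheres with a listed neighbor. No step shrinks it by more than one. Suppose a step is not closing, is not followed by a closing step, and lists a sphere of degree above $k$. This sphere has at least two unlisted neighbors, none of them already in the frontier, so the frontier grows. At most $2b+1$ of the $m-1$ steps are of other kinds. The frontier starts nonempty and ends empty, so $m\le4b+2\le5b$.

We now sum $2m\rho^m$ over dense sets. For each sphere after the first, specify one earlier neighbor, or two in a closing step. There are at most $m^2$ choices. The sum over positions, with weight $\rho$, gives $N$ for the first sphere and $e^{O(L)}$ for a nonclosing step. By Lemma \ref{geo}(d) it gives at most $\varphi e^{-\sigma n}$ for a closing step. The total is at most
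\begin{align}
e^{Rn+o(n)}\sum_{b\ge k}5b\,\big(K^{15}e^{O(L)}e^{-\sigma n}\big)^b\le e^{-c_0n},
\end{align}
with $c_0=[k(\sigma-16\gamma)-R]/2$.
\end{proof}

\subsection{One sphere in its cage}\label{S14}
Put a sphere at the origin and surround it with the ideal gas on $Q\setminus B(0)$. Write $|y|=D(0,y)$. The value of $\varphi_r$ enters only through the next two lemmas, proved in Appendix \ref{app3}.

\begin{lemma}\label{caged}
Suppose $\varphi\ge(1+\epsilon)\varphi_r$. There is $c_\epsilon\in(0,1]$ such that, for each fixed $t$ and large $n$, the probability that some $y$ with $1\le|y|\le r$ has at most $t$ blockers in the gas is at most $e^{-c_\epsilon\varphi}$.
\end{lemma}

\begin{lemma}\label{mobile}
Suppose $a_r\varphi\le(1-\epsilon)\ln\binom nr$. There is $\zeta=\zeta(\delta,\epsilon)\in(0,1)$ such that the following holds with
\begin{align}\label{pq}
p=\lceil\zeta r\rceil,\qquad q=(40\rho V_{d+p})^{-2}.
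\end{align}
For any $u_1,u_2\notin B(0)$, with probability at least $1-q$ some $y$ with $|y|=r$ has no blocker in the gas and is at distance at least $d+p$ from both $u_1$ and $u_2$.
\end{lemma}

\section{The frozen phase}\label{S2}
We prove Theorem \ref{main}(ii). Here $L=O(\varphi)$. As for random constraint satisfaction problems \cite{Molloy,MR}, we find a core by peeling. Repeatedly delete a sphere $x$ for which some site $y_x$ with $1\le D(x,y_x)\le r$ is blocked by at most $k$ of the other remaining spheres. Fix an order of deletions, and let $F$ be what is left.

If $X$ is sparse, then $F$ is frozen, even under collective steps. Otherwise, let $S$ be the set of spheres of $F$ displaced in the first step that displaces any of them. Each member of $S$ lands on a site blocked by $k+1$ other spheres of $F$. These are its neighbors, and they must move in the same step. So every member of $S$ has more than $k$ neighbors in $S$. This contradicts sparsity when $|S|\le K$.

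It remains to count the deleted spheres. By Lemma \ref{sparse} and Eq. (\ref{pspread}) we may restrict all expectations to sparse and spread packings. Let $t>k$ be a large constant. Call $x$ \emph{weak} if some $y$ with $1\le D(x,y)\le r$ has at most $t+k$ blockers in $X-x$.

If a deleted sphere $x$ is not weak, then $y_x$ has at least $t$ blockers that were deleted earlier. Choose $t$ of them as the children of $x$. Weak spheres have no children. Let $T(x)$ consist of $x$ and its descendants. If $|T(x)|=m\le K$, sparsity allows at most $km$ neighboring pairs in $T(x)$. Hence at most $km/t$ of its members are not weak.

Fix $m\le tn^2+1$. To describe a set $T=T(x)$ of size $m$, choose a rooted spanning tree of parent-child pairs and mark the weak members. There are at most $8^m$ marked shapes. Now sum $\rho^m$ over positions. The root gives $N$. Each site $y_x$ has at most $V_{r+1}\le e^{C\varphi}$ choices. Each child of $x$ lies in $B(y_x)$ and gives $\varphi$.

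For $x\in T$, consider the private region
\begin{align}
W_x=B_{d+r}(x)\setminus\Big(B(x)\cup\bigcup_{x'\in T-x}B_{d+r}(x')\Big).
\end{align}
These regions are disjoint. By Lemma \ref{geo}(d), $W_x$ omits at most $me^{-\sigma n}V_d$ sites of $B_{d+r}(x)\setminus B(x)$. If $x$ is weak, one of its moves has at most $t+k$ blockers in $W_x$. For the ideal gas these events are independent. By Lemma \ref{caged}, each has probability at most $e^{-c_\epsilon\varphi}+m\varphi e^{-\sigma n}\le2e^{-c_\epsilon\varphi}$. Equation (\ref{local}) now gives
\begin{align}\label{witness}
\EE_N\#\{x:|T(x)|=m\}\le2N\Big[8\varphi\,e^{C\varphi k/t}\big(2e^{-c_\epsilon\varphi}\big)^{1-k/t}\Big]^m\le Ne^{-c_\epsilon\varphi m/2},
\end{align}
once $t$ is large enough.

We exclude large sets by the intermediate-scale argument of bootstrap percolation \cite{AL}. If some $T(x)$ has more than $n^2$ members, the first such set in the deletion order has at most $tn^2+1$. By Eq. (\ref{witness}) this has probability $o(1)$. Summing Eq. (\ref{witness}) over $m\le n^2$ and applying Markov's inequality, we get $|X\setminus F|\le Ne^{-c_\epsilon\varphi/4}$ with probability $1-o(1)$.

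Every packing in the cluster of $X$ then contains $F$, so the cluster has at most $2^{n|X\setminus F|}=e^{o(nN)}$ elements. By Proposition \ref{liquid}(a),
\begin{align}
\ln|\Omega_N|=N\big(nH(\delta)-\varphi/2+o(n)\big)\ge cnN.
\end{align}
This proves (ii).

\section{The connected phase}\label{S3}
We prove Theorem \ref{main}(i). Reducing the range only removes moves, so we may replace $r$ by a maximizer in Eq. (\ref{am}). Then Lemma \ref{mobile} applies, and $L=O(\ln\binom nr)=O(r\ln n)$. Let $p\le r$ and $q$ be as in Eq. (\ref{pq}).

We first show that moves of range $r$ can reproduce any hop of length at most $3\ell$. We then combine hops into almost arbitrary jumps and apply Eq. (\ref{poincare}).

\subsection{Closing a set of spheres}\label{S31}
A \emph{rearrangement} of $X$ supported on $S_0\subset X$ gives each sphere $x$ a new position $\tilde x$, so that the new positions form a packing. We require $D(x,\tilde x)\le5\ell$ for all $x$, and $\tilde x=x$ outside $S_0$. The neighbor relation always refers to the original positions.

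Given a rearrangement, a set $S$ with $S_0\subset S\subset X$ is \emph{closed} if:
\begin{enumerate}
\item[(C1)] No sphere outside $S$ has two neighbors in $S$.
\item[(C2)] No two neighboring spheres outside $S$ both have a neighbor in $S$.
\item[(C3)] Whenever $u\in X\setminus S$ and $x\in S$ satisfy $D(u,\tilde x)<d+p$, there is a site $u'$ with $D(u,u')=r$ and $D(u',\tilde x)\ge d+p$ that is not blocked by $X\setminus\{u,x\}$.
\end{enumerate}
Call $X$ \emph{pliable} if every rearrangement with $1\le|S_0|\le\sqrt K$ has a closed set of size at most $3n^2|S_0|$.

\begin{lemma}\label{pliable}
$\PP_N(X\text{ is spread but not pliable})\le e^{-n^2/2}$.
\end{lemma}

\begin{proof}
Start from $S=S_0$, of size $s$, and enlarge it step by step. If (C1) fails, add the offending sphere. Otherwise, if (C2) fails, add the offending pair. Call these loop steps. In either case the last sphere added has two earlier neighbors. If only (C3) fails, add the offending sphere $u$, call it \emph{stuck}, and call $x$ its parent. Note that $x$ is a neighbor of $u$.

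If $X$ is not pliable, this process runs for $n^2s$ steps for some rearrangement. Stop it there, after $t_1$ loop steps and $t_2$ stuck steps. The final set $S$ has $m\le s+2t_1+t_2$ members.

When a stuck sphere is added, (C1) and (C2) hold. Its neighbors other than the parent therefore lie outside the current set and have no neighbor in it. It follows that any sphere of $X$ is a nonparent neighbor of at most one stuck sphere, and a member of $S_0$ is a nonparent neighbor of none. So at most $(m-s)/2$ stuck spheres have two or more nonparent neighbors in the final $S$. Call the other stuck spheres \emph{plain}. There are at least $t_2/2-t_1$ of them.

For a plain sphere $u$, let $W_u$ consist of the sites of $B_{d+r}(u)\setminus B(S)$ that do not lie in $B_{d+r}(v)$ for any other stuck sphere $v$. These regions are disjoint. By the previous paragraph, $W_u$ contains every sphere of $X\setminus S$ that can block a move of $u$.

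Let $u_1$ be the rearranged position of the parent of $u$. Let $u_2$ be the other neighbor of $u$ in $S$, or $u_1$ if there is none. Both lie outside $B(u)$. Since (C3) failed, $X\cap W_u$ blocks every site at distance $r$ from $u$ that is at distance at least $d+p$ from $u_1$ and $u_2$. For the ideal gas these events are independent, and by Lemma \ref{mobile} each has probability at most $q$. Equation (\ref{local}) therefore bounds the probability of a given outcome of the process by $2\rho^mq^{t_2/2-t_1}$.

To specify an outcome we need not record the order of the steps. It suffices to give the following data:
\begin{itemize}
\item a forest rooted at $S_0$ that joins each added sphere to an earlier neighbor, its parent if it is stuck;
\item the type of each added sphere: stuck, first of a pair, or last of a loop step;
\item a second earlier neighbor for the last sphere of each loop step;
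\item the positions of all members, and the rearranged positions of the roots.
\end{itemize}
There are at most $12^m$ typed forests. We sum over positions, with weight $\rho$, in any order in which the specified earlier neighbors come first. A root gives at most $2^nN\le4^n$, and a stuck sphere at most $\rho V_{d+p}$. By Lemma \ref{geo}(d), a loop step gives at most $Ke^{O(L)}e^{-\sigma n}$. Since $1/q=e^{O(L)}$, the total for given $s,t_1,m$ is at most
\begin{align}
2(12\cdot4^n)^s\big(Ke^{O(L)}e^{-\sigma n}\big)^{t_1}\big(12\rho V_{d+p}\sqrt q\big)^{t_2}\le2(12\cdot4^n)^se^{-n^2s}.
\end{align}
Summing over $t_1$, $m$ and $s\ge1$ proves the lemma.
\end{proof}

\subsection{Pushing the neighbors away}\label{S32}
Call a packing \emph{regular} if it is sparse, spread and pliable.

\begin{lemma}\label{hop}
Let $X\in\Omega_N$ be regular, $x\in X$ and $y\in\Vac(X-x)$, with $D(x,y)\le3\ell$. Then $X$ and $X-x+y$ lie in the same cluster.
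\end{lemma}

\begin{proof}
We keep $x$ fixed and perform $\lceil3\ell/p\rceil$ sweeps. Each sweep pushes every neighbor of $x$ away by $p$ bits. No sphere will be displaced by more than $5\ell$ in total, so spheres that are not neighbors stay at distance at least $d+5\ell$.

Initially let $S_0$ consist of $x$ and its neighbors. By Eq. (\ref{spread}), $|S_0|\le e^{O(L)}$. At the start of each sweep, the current packing is a rearrangement supported on $S_0$. Choose a closed set $S$ with $|S|\le3n^2|S_0|$, and let $S'$ be the set of spheres $u$ appearing in (C3).

\emph{First stage.} Move each $u\in S'$ to its site $u'$. By (C1), $u$ has exactly one neighbor in $S$. By (C2), its other neighbors lie outside $S\cup S'$ and have never moved. Hence (C3) makes all these moves legal. Afterwards every sphere outside $S$ is at distance at least $d+p$ from every sphere of $S$.

\emph{Second stage.} Order $S$ starting from $x$, so that each member has at most $k$ earlier neighbors. Visit the members other than $x$ in reverse order. For each, flip $p$ coordinates on which it agrees with the current positions of all its earlier neighbors, and on which $x$ and $y$ agree. By Eq. (\ref{k}), the number of such coordinates is at least
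\begin{align}
n-k(d+25\ell)-3\ell\ge p.
\end{align}
The move increases the distance to each earlier neighbor by $p$. Each later neighbor has already gained $p$ in this way, and the spheres outside $S$ have a clearance of $p$. So the move is legal. End the sweep by replacing $S_0$ with $S\cup S'$.

A sphere belongs to $S'$ at most once, so its total displacement is at most $r+3\ell+p\le5\ell$. By Eq. (\ref{spread}), a sweep multiplies $|S_0|$ by at most $9n^4C^p$. There are $\lceil3\ell/p\rceil=O_\epsilon(\ln n)$ sweeps, so throughout
\begin{align}
|S_0|\le\exp\big(O(L)+O_\epsilon(\ln^2n)\big)\le\sqrt K.
\end{align}
This justifies the use of pliability and sparsity.

The neighbors of $x$ move only in second stages. Each such move increases their distances to both $x$ and $y$ by $p$. Thus no sphere other than $x$ ever lies in $B(y)$, and after the last sweep all of them are at distance at least $d+3\ell$ from $x$. Now walk $x$ to $y$ along a shortest path, one bit at a time. Finally undo all the other moves in reverse order.
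\end{proof}

\subsection{From hops to a giant cluster}\label{S33}
Let $Y\in\Omega_{N-1}$ and $h=\lfloor\xi\ell\rfloor$. A site $w$ is \emph{shallow} if $Y\cap B_{d-h}(w)=\emptyset$. Call $Y$ \emph{porous} if every shallow site is at distance $\ell$ from a vacant site.

Apply Proposition \ref{liquid}(c) with $U$ the set of sites at distance $\ell$ from $w$, and $G=Q\setminus B_{d-h}(w)$. Lemma \ref{geo}(b) allows $\eta=e^{-c\ell}$. We now fix $C_1$ so large that $e^{-\varphi}/\sqrt\eta\ge n^3$ and $2n^3V_{d-h}/V_d\le1/8$. A union bound over $w$ gives
\begin{align}\label{porous}
\PP_{N-1}(Y\text{ is not porous})\le e^{-n^2}.
\end{align}

Let $\mathcal B(Y)$ be the set of $w\in\Vac(Y)$ for which $Y+w$ is not regular.

\begin{lemma}\label{jump}
Let $Y$ be porous. After discarding at most $4(n+1)V_{\ell+1}|\mathcal B(Y)|$ vacant sites $x$, all the remaining packings $Y+x$ are regular and lie in one cluster.
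\end{lemma}

\begin{proof}
If $Y$ is not spread, then $\mathcal B(Y)=\Vac(Y)$ and there is nothing to prove. Otherwise define a random path $x=w_0,w_1,\dots,w_n$ as follows. Choose a uniform target in $Q$ and copy its coordinates into $x$ in uniformly random order.

The probability that $w_j\in B_{d-h}(u)$ is a nonincreasing function $g_j$ of $D(x,u)$. If $x$ is vacant, the bound (\ref{spread}) holds around $x$ for every radius, since $Y\cap B(x)$ is empty. Summation by parts gives
\begin{align}
\sum_{u\in Y}g_j(D(x,u))\le\frac{2n^2}{V_d}\sum_{u\in Q}g_j(D(x,u))=\frac{2n^2V_{d-h}}{V_d}.
\end{align}
So with probability at least $7/8$ the whole path is shallow.

Let $\mathcal B^+$ be the set of sites within distance $\ell$ of $\mathcal B(Y)$. If $x$ is uniform in $Q$, so is each $w_j$. Hence at most $4(n+1)|\mathcal B^+|$ starting sites have probability above $1/4$ of meeting $\mathcal B^+$. Discard them.

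Take two remaining vacant sites and run their paths to the same random target. With probability at least $1/4$, both paths are shallow and avoid $\mathcal B^+$. Join two such paths, and replace each interior site by a vacant site at distance $\ell$ from it. We obtain a sequence of vacant sites outside $\mathcal B(Y)$, with consecutive distances at most $2\ell+1$. Lemma \ref{hop} applies to every step.
\end{proof}

Let $\mathcal A$ be any union of clusters, and let $f$ be the indicator of the sparse packings in $\mathcal A$. We bound the right side of Eq. (\ref{poincare}). If $Y$ is not sparse, then $f(Y+x)=0$ for all $x$, and $Y$ contributes nothing. If $Y$ is sparse and $Y+w$ is not, then $w$ lies in a dense subset of $Y+w$. Lemmas \ref{sparse} and \ref{pliable} and Eq. (\ref{pspread}) therefore give
\begin{align}
\frac1{|\Omega_N|}\sum_{Y\text{ sparse}}|\mathcal B(Y)|\le e^{-c_0n}+2Ne^{-n^2/2}\le2e^{-c_0n}.
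\end{align}
Together with Lemma \ref{jump} and Eq. (\ref{porous}), this yields
\begin{align}
\Var_Nf\le64(n+1)V_{\ell+1}e^{-c_0n}+8\cdot2^ne^{-n^2}+e^{-n}\le e^{-cn},
\end{align}
because $V_{\ell+1}\le e^{nH(\ell/n)}$ and $\kappa$ is small.

Nonsparse packings have probability at most $e^{-c_0n}$. Hence every union of clusters has probability within $e^{-cn}$ of $0$ or $1$. Adding the clusters one at a time, we find one whose probability is at least $1-2e^{-cn}$. This completes the proof of Theorem \ref{main}.

\section{Conclusion}\label{S4}
For odd diameters and in the range (\ref{range}), hard spheres in Hamming space have the features that mean-field theory attributes to a dynamical glass transition. The configuration space passes abruptly from one giant cluster to frozen clusters, the complexity jumps, and the entropy remains that of the liquid. To leading order, the threshold is the density at which a typical sphere loses its last move. Loops and cooperative motion do not shift it.

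We have not optimized $\kappa$, and the theorem gives no relaxation times. It does not reach the density $\varphi\simeq n\ln2$ of Ref. \cite{RZ}. It also does not decide whether there is a thermodynamic glass phase or whether the GV exponent is optimal. For even $d$, Lemma \ref{geo}(e) fails because of the parity instability found in Refs. \cite{PZ06,RZ}. It would be interesting to locate the corresponding transition inside the parity-ordered phase.

\appendix

\section{Volumes, overlaps and eigenvalues}\label{app1}
We prove Lemma \ref{geo}. Part (a) follows from $V_{s+1}\le(1+n/s)V_s$ and $V_s\le\frac{s}{n-s+1}V_{s+1}$.

Let $D(x,u)=l$ and $D(x,y)=m$, with either $u$ or $y$ uniform at its distance from $x$. Then $D(y,u)=l+m-2Z$, where $Z$ is hypergeometric with mean $lm/n$. Hoeffding's inequality \cite{Hoeffding} gives $\PP(Z\ge lm/n+t)\le e^{-2t^2/m}$. Suppose $l\ge d-\xi m$, and either $m\le n/2$ or $l\le d$. Then the mean of $D(y,u)$ is at least $d+2\xi m$. This proves (b). It also proves (c), since by (a) the sites with $l<d-\xi m$ form a fraction at most $Ce^{-cm}$ of $B(x)$.

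For the other two parts put
\begin{align}
I(s)=\ln2-H\Big(\frac{1-s}2\Big)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)},\qquad R=I(1-2\delta).
\end{align}
Let $D(x,y)=\theta n\ge d$ and $d+15\ell=\delta'n$. A site in both balls differs from $x$ on fewer than $(\delta'-\theta/2)n$ of the $(1-\theta)n$ coordinates where $x$ and $y$ agree. If there is such a site, then $\theta<2\delta'<1$, and the Chernoff bound shows that there are at most
\begin{align}
2^n\exp\Big[-n(1-\theta)I\Big(\frac{1-2\delta'}{1-\theta}\Big)\Big]
\end{align}
of them. By the series, $(1-\theta)I(s/(1-\theta))$ increases with $\theta$ and strictly exceeds $I(s)/(1-\theta)$ for $s,\theta>0$. At $\theta=\delta$ and $s=1-2\delta$ it therefore exceeds $R+\delta R/(1-\delta)$. Part (d) follows by continuity when $\kappa$ is small.

The characters of $Q$ diagonalize $A$. The trivial character has eigenvalue $V_d$. For a character of weight $j\ge1$, the eigenvalue is the Krawtchouk polynomial $\mathsf K_{d-1}$, where $\mathsf K_i$ is the coefficient of $t^i$ in $(1-t)^{j-1}(1+t)^{n-j}$. In the variable $s=n+1-2j$ we have \cite{MS}
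\begin{align}
(i+1)\mathsf K_{i+1}=s\mathsf K_i-(n-i)\mathsf K_{i-1},\qquad
\sum_{j=1}^{n}\binom{n-1}{j-1}\mathsf K_i^2=2^{n-1}\binom{n-1}{i}.
\end{align}
By the recurrence, the zeros of $\mathsf K_{d-1}$ are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(n-i)}$, $1\le i\le d-2$. The polynomial has even degree and positive leading coefficient. It is therefore positive for $|s|>2\sqrt{d(n-d)}$. For the remaining $s$, the second identity gives
\begin{align}
\mathsf K_{d-1}^2\le V_d\exp\big[nI\big(2\sqrt{\delta(1-\delta)}\big)+o(n)\big].
\end{align}
Finally, $I(s)<s^2\ln2$ for $0<s<1$. Hence $I(2\sqrt{\delta(1-\delta)})<\ln2-I(1-2\delta)=H(\delta)$, which proves (e).

\section{The spectral gap and the ideal gas}\label{app2}
We prove Proposition \ref{liquid}. Put $\lambda=e^{\beta n}/(2V_d)$, so that the eigenvalues of $\lambda A$ are at least $-1/2$. For $M\le N$, let $\nu_M$ give each packing with $|X|\le M$ a probability proportional to $\lambda^{|X|}$.

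\subsection{Spectral gap and concentration}
We first show that
\begin{align}\label{gap}
\Var_{\nu_M}f\le2\mathcal E(f),\qquad\mathcal E(f)=\EE_{\nu_M}\sum_{x\in X}\big(f(X)-f(X-x)\big)^2.
\end{align}
This is an instance of the criterion of Ref. \cite{CCCYZ}. We include the short proof by a Bochner identity \cite{BCDP,KKO,GJ1}.

Let $g_x(X)=f(X+x)-f(X)$ if $x$ can be added to $X$ within the support of $\nu_M$, and $g_x(X)=0$ otherwise. The generator
\begin{align}
\mathcal Lf(X)=\lambda\sum_xg_x(X)-\sum_{x\in X}g_x(X-x)
\end{align}
is irreducible and reversible, with Dirichlet form $\mathcal E(f)=\lambda\EE\sum_xg_x^2$. Expanding the square and using $\nu_M(X+x)=\lambda\nu_M(X)$ gives
\begin{multline}
\EE(\mathcal Lf)^2=\mathcal E(f)+\lambda^2\EE{\sum}'\big[g_x(X+y)-g_x(X)\big]\big[g_y(X+x)-g_y(X)\big]\\
+\lambda^2\EE{\sum}''g_x(X)g_y(X).
\end{multline}
The first sum runs over ordered pairs that can be added together, and its two brackets are equal. The second runs over all other pairs, including $x=y$. It equals $\langle g,Ag\rangle$ if $|X|\le M-2$, and $(\sum_xg_x)^2$ otherwise. Thus $\EE(\mathcal Lf)^2\ge\mathcal E(f)/2$. Applied to eigenfunctions, this proves Eq. (\ref{gap}).

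For $U,G,\eta$ as in part (c), let $\Phi_{U,G}(X)=|U\setminus B(X\cap G)|/|U|$. The changes of $\Phi_{U,G}$ caused by single deletions are at most $\eta$ and sum to at most $1$. We apply the argument of Gromov and Milman \cite{GM}. Let $\psi(\theta)$ be the moment generating function of $\Phi_{U,G}-\EE\Phi_{U,G}$. For $|\theta|\le1/(2\sqrt\eta)$, Eq. (\ref{gap}) applied to $e^{\theta\Phi_{U,G}/2}$ gives $(1-\theta^2\eta)\psi(\theta)\le\psi(\theta/2)^2$. Iteration gives $\psi(\theta)\le2$, and hence
\begin{align}\label{conc}
\nu_M\big(|\Phi_{U,G}-\EE\Phi_{U,G}|\ge t\big)\le4e^{-t/(2\sqrt\eta)}.
\end{align}
Let $\pi_M$ be the $\nu_M$-probability that a given site is vacant. By translation invariance,
\begin{align}\label{mean}
\pi_M\le\EE_{\nu_M}\Phi_{U,G}\le\pi_M+\rho\,|Q\setminus G|.
\end{align}

\subsection{Empty regions}
By Lemma \ref{geo}(a,c) we can fix $\omega=e^{-\alpha n}$, with $\alpha>0$, such that $v_d\le\omega^{30}$, $V_{d/2}\le\omega^{30}V_d$, and $|B(x)\cap B(y)|\le\omega^{30}V_d$ whenever $D(x,y)\ge d/2$. We claim that for all $M\le N$,
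\begin{align}\label{void}
\Big|\ln\PP_M(X\cap U=\emptyset)+\frac{M|U|}{2^n}\Big|\le\omega\qquad\text{if } V_d\le|U|\le V_d/\omega.
\end{align}
We add one sphere at a time, as in the chain representation of Ref. \cite{RM}. The case $M=0$ is trivial. Assume the claim below $M$, and let
\begin{align}
z_i=i|\Omega_i|/|\Omega_{i-1}|=\EE_{i-1}|\Vac(X)|.
\end{align}
Taking $U=B(x)$ gives
\begin{align}\label{zi}
|\ln(z_i/2^n)+(i-1)v_d|\le\omega,\qquad 1\le i\le M.
\end{align}
In particular $z_i\ge2^ne^{-\varphi}/2$, and $\Omega_M$ is nonempty. The ratio of the $\nu_M$-masses of sizes $i-1$ and $i$ is $i/(\lambda z_i)\le4\varphi e^{\varphi-\beta n}$. Also $z_{M+1}\ge z_M-V_d$. Indeed, deleting a random sphere from a sample of $\PP_M$ gives $\PP_{M-1}$ biased by $|\Vac|$, and restoring it removes at most $V_d$ vacant sites. Therefore
\begin{align}\label{top}
\nu_M(|X|=M)\ge\tfrac12,\qquad\pi_M\ge e^{-\varphi}/6.
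\end{align}

Given $U$ as in Eq. (\ref{void}), let $G=\{x:|B(x)\cap U|\le\omega^{10}|U|\}$. Splitting pairs at distance $d/2$, we find
\begin{align}
\sum_x|B(x)\cap U|^2=\sum_{u,u'\in U}|B(u)\cap B(u')|\le2\omega^{30}V_d|U|^2.
\end{align}
Thus $|Q\setminus G|\le2\omega^{10}V_d$. Call a packing typical if both $\Phi_{U,G}$ and $\Phi_{Q,Q}$ are within $3\omega^3$ of $\pi_M$. By Eqs. (\ref{conc}), (\ref{mean}) and (\ref{top}), all the packings $X-x$ are typical, except on an event of $\PP_M$-probability at most $16\exp(-\omega^{-2}/2)$.

Label the spheres $x_1,\dots,x_M$ at random, and let $E_i=\{x_1,\dots,x_i\notin U\}$. We show, successively for $i=0,\dots,M-1$, that
\begin{align}\label{step}
\PP_M(x_{i+1}\in U\mid E_i)=\frac{|U|}{2^n}\big(1+O(e^{\varphi}\omega^3)\big).
\end{align}
The earlier steps give $\PP_M(E_i)\ge e^{-3\varphi/\omega}$. So the exceptional event has conditional probability at most $\exp(-\omega^{-2}/3)$, which is negligible below.

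Given $E_i$ and the set $Y$ of all the other spheres, $x_j$ is uniform on $\Vac(Y)$ or on $\Vac(Y)\setminus U$. For typical $Y$ both sets have at least $2^ne^{-\varphi}/7$ sites. Summing over $j$ gives $\PP_M(X\not\subset G\mid E_i)=O(\varphi e^{\varphi}\omega^{10})$.

For $j=i+1$, the conditional probability of $x_j\in U$ is $|U\cap\Vac(Y)|/|\Vac(Y)|$. This is at most $|U|\Phi_{U,G}(Y)/(2^n\Phi_{Q,Q}(Y))$, with equality when $Y\subset G$. For typical $Y$, the ratio $\Phi_{U,G}/\Phi_{Q,Q}$ is $1+O(e^\varphi\omega^3)$. This proves Eq. (\ref{step}). Multiplying the complementary probabilities gives Eq. (\ref{void}), with error $O(\varphi e^\varphi\omega^2)\le\omega$.

\subsection{Proof of the four statements}
Part (a) follows from Eq. (\ref{zi}), since $S_n(N,d)=\sum_{i\le N}\ln z_i$ and $z_N\ge N$. Part (c) follows from Eqs. (\ref{conc}), (\ref{mean}) and (\ref{top}) with $M=N-1$.

For (b), choose $0<\gamma<\alpha$ with $k(\sigma-16\gamma)>R$. We may assume that $T\cup Y$ is a packing of $m\le N$ spheres. Put $U=W\cup B(T\cup Y)$. Then $V_d\le|U|\le Ke^{O(L)}V_d\le V_d/\omega$. By Lemma \ref{geo}(d),
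\begin{align}
|U|\ge|W|+mV_d-2m^2e^{-\sigma n}V_d.
\end{align}
By Eqs. (\ref{void}) and (\ref{zi}), the probability in Eq. (\ref{local}) is
\begin{align}
\frac{|\Omega_{N-m}|}{|\Omega_N|}\,\PP_{N-m}(X\cap U=\emptyset)\le\big(\rho e^{\varphi+\omega}\big)^me^{-\rho|U|+o(1)}\le2\rho^me^{-\rho|W|}.
\end{align}
Since $\PP(\Pi|_W=Y)=\rho^{|Y|}e^{-\rho|W|}$, this proves (b).

For (d), extend $f$ to smaller packings recursively. Let $f(Y)$ be the average of $f(Y+x)$ over $x\in\Vac(Y)$, or zero if $\Vac(Y)$ is empty. Put
\begin{align}
\Sigma(Y)=\sum_{x\in\Vac(Y)}\big(f(Y+x)-f(Y)\big)^2,\qquad\mathcal D_M=\sum_{Y\in\Omega_{M-1}}\Sigma(Y).
\end{align}
Call $Y$ roomy if $|\Vac(Y)|\ge2^ne^{-\varphi}/7$; this exceeds $4V_d$. Let $Y\in\Omega_{M-2}$ be roomy, and let $\sum'$ run over ordered pairs of vacant sites at distance at least $d$. Each site is incompatible with at most $V_d$ sites, so
\begin{align}
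\big(2|\Vac(Y)|-4V_d\big)\Sigma(Y)&\le{\sum}'\big(f(Y+x)-f(Y+y)\big)^2\nonumber\\
&\le4{\sum}'\big(f(Y+x+y)-f(Y+x)\big)^2.
\end{align}
Summing over $Y$ gives
\begin{align}
\mathcal D_{M-1}\le28\rho e^\varphi\,\mathcal D_M+2^n\,\#\{Y\in\Omega_{M-2}\text{ not roomy}\}.
\end{align}
Here $28\rho e^\varphi\le\lambda/2$. Multiply by $\lambda^{M-1}$, sum over $M\le N$, and divide by the normalization of $\nu_N$. This gives
\begin{align}
\mathcal E(f)\le2\mathcal D_N/|\Omega_N|+2^{n+1}\lambda\,\nu_N(\text{not roomy}).
\end{align}
The last term is doubly exponentially small by Eqs. (\ref{conc}) and (\ref{top}). Finally $\Var_Nf\le2\Var_{\nu_N}f\le4\mathcal E(f)$, which proves (d).

\section{The moves of a single sphere}\label{app3}
Fix $y$ with $|y|=m\le r$. Only points at distance $d+j$ from the origin, with $0\le j<m$, can block $y$. This shell holds a Poisson number of points with mean $\varphi w_j$, where $w_j=\binom n{d+j}/V_d\ge c$. Let $b_j$ be the fraction of the shell that blocks $y$, and put
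\begin{align}
\hat a_m=-\sum_jw_j\ln(1-b_j).
\end{align}
By Lemma \ref{geo}(b,c), we have $b_j\le e^{-cm}$ and $\sum_jw_jb_j=|B(y)\setminus B(0)|/V_d=1-O(e^{-cm})$. Thus $\hat a_m=1+O(e^{-cm})$, uniformly in $n$.

For fixed $m$ and $n\to\infty$, we have $w_j\to\frac{1-2\delta}{\delta}(\frac{1-\delta}{\delta})^j$ and $1-b_j\to\PP(\mathrm{Bin}(m,\delta)\le(m+j)/2)$. So $\hat a_m\to a_m$. It follows that $a_m=1+O(e^{-cm})$, and that $\hat a_m/a_m\to1$ uniformly in $m\le r$.

\subsection{Proof of Lemma \ref{caged}}
Except with probability $re^{-c\epsilon^2\varphi}$, every shell $j<r$ holds at least $N_j=\lceil(1-\epsilon/4)\varphi w_j\rceil$ points. Keep exactly $N_j$ of them; they are independent and uniform in the shell. The probability that at most $t$ of the retained points block $y$ is at most
\begin{align}
\prod_j(1-b_j)^{N_j}\sum_{i\le t}\Big(\sum_j\frac{N_jb_j}{1-b_j}\Big)^i\le(C\varphi)^te^{-(1-\epsilon/4)\hat a_m\varphi}.
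\end{align}
There are $\binom nm\le e^{(1-\epsilon/2)a_m\varphi}$ sites of weight $m$. Since $r=O(\varphi)$ and $\varphi\to\infty$, a union bound proves the lemma.

\subsection{Proof of Lemma \ref{mobile} for $r>(\ln n)^{1/3}$}
Here $a_r\to1$, so $\varphi\le(1-\epsilon/2)\ln\binom nr\le r^4$. Take $\zeta<\xi$. By Lemma \ref{geo}(b), at least half of the sites of weight $r$ are at distance at least $d+p$ from $u_1$ and $u_2$. Let $\mathcal N$ count the unblocked ones among them.

For two such sites $y,y'$, the probability that both are unblocked exceeds the product of the separate probabilities by a factor of at most $e^{\rho|B(y)\cap B(y')|}\le e^\varphi$. Choose $\tau=\tau(\epsilon)>0$ so small that $V_{\tau r}\le(en/(\tau r))^{\tau r}\le\binom nr^{\epsilon/4}$. Splitting the pairs at distance $\tau r$ and using Lemma \ref{geo}(c), we obtain
\begin{align}
\PP(\mathcal N=0)\le\frac{\Var\mathcal N}{(\EE\mathcal N)^2}\le2\binom nr^{-\epsilon/4}+Cr^4e^{-c\tau r}\le e^{-c_\epsilon r}.
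\end{align}
Since $q\ge(40r^4C^p)^{-2}$, this is at most $q$ when $\zeta$ is small enough.

\subsection{Proof of Lemma \ref{mobile} for $r\le(\ln n)^{1/3}$}
Now $q=n^{-o(1)}$, so it suffices to bound the failure probability by $n^{-c_\epsilon}$. Adding points only makes failure more likely. We may therefore assume $a_r\varphi=(1-\epsilon)\ln\binom nr$.

Except with probability $n^{-c_\epsilon}$, each shell $j<r$ holds at most $N_j=\lfloor(1+\epsilon/2)\varphi w_j\rfloor$ points. So we may take exactly $N_j$ independent uniform points in shell $j$. Write these $n^{o(1)}$ points as the rows of a binary matrix. On any $2r$ columns, its law is within a factor $1\pm n^{-1+o(1)}$ of the law $\QQ$ of independent Bernoulli$(d/n)$ entries.

Identify a site $y$ of weight $r$ with its support. Let $E_y$ be the event that, for every $j$, each row from shell $j$ has at most $(r+j)/2$ ones in the columns of $y$. This is the event that $y$ is unblocked. Its probability $P=\QQ(E_y)$ satisfies
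\begin{align}
-\ln P\le(1+\epsilon/2)\hat a_r\varphi+o(1)\le(1-\epsilon/2)\,r\ln n.
\end{align}
We use a truncated second moment. For $J\subset y$ put $\Lambda_J=\QQ(E_y\mid\text{columns in }J)/P$. Under $\QQ(\cdot\mid E_y)$, the mean of $\ln\Lambda_J$ is the relative entropy of the columns in $J$ with respect to $\QQ$. By exchangeability and the chain rule, this is convex in $|J|$ (Han's inequality). It equals $0$ for $J=\emptyset$ and $-\ln P$ for $J=y$. Hence it is at most $(1-\epsilon/2)|J|\ln n$.

The rows remain independent given $E_y$, and $\Lambda_J$ is a product of one factor $\Lambda$ per row. Let $b_j'=(1+o(1))b_j$ be the blocking probability under $\QQ$. For a row from shell $j$ we have $\Lambda\le1/(1-b_j')\le C$. Since $s\ln^2s\le(s-1)^2$,
\begin{align}
\EE_\QQ[\ln^2\Lambda\mid E_y]=\EE_\QQ[\Lambda\ln^2\Lambda]\le\EE_\QQ(\Lambda-1)^2\le\frac{b_j'}{1-b_j'}.
\end{align}
These second moments sum to $O(\varphi)=O(r\ln n)$. Bernstein's inequality for independent variables bounded above \cite{BLM} gives, for $J\ne\emptyset$,
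\begin{align}
\QQ\big(\Lambda_J>n^{(1-\epsilon/4)|J|}\bigm|E_y\big)\le e^{-c\epsilon^2(\ln n)/r}=o(2^{-r}).
\end{align}
Let $E_y^*$ be the event that $E_y$ holds and $\Lambda_J\le n^{(1-\epsilon/4)|J|}$ for all $J\subset y$. Then $\QQ(E_y^*)\ge P/2$. Conditioning on the common columns gives
\begin{align}
\QQ(E_y^*\cap E_{y'}^*)\le P^2n^{(1-\epsilon/4)|y\cap y'|}.
\end{align}
For disjoint $y$ and $y'$ the two events are independent under $\QQ$.

Finally, restrict $y$ to avoid the support of each $u_i$ with $|u_i|<d+2r$. Since $2\delta<1$, at least $cn$ coordinates remain. Every such $y$ is at distance at least $d+r\ge d+p$ from $u_1$ and $u_2$. Let $\mathcal N$ count those $y$ for which $E_y^*$ holds. The fraction of pairs with $|y\cap y'|=i$ is at most $(Cr^2/n)^i$. Under the true law of the rows we conclude that
\begin{align}
\PP(\mathcal N=0)\le\frac{\Var\mathcal N}{(\EE\mathcal N)^2}\le n^{-1+o(1)}+C\sum_{i\ge1}\big(Cr^2n^{-\epsilon/4}\big)^i\le n^{-\epsilon/5}.
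\end{align}
This proves the lemma.

\end{document}
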